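\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\ps}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\cqfd}{\hfill$\Box$\medskip}
\newcommand{\Proof}{\medskip\noindent{\bf Proof.} }
\newcommand{\Step}[1]{\smallskip\noindent{\sc Step #1.} }

\title{\bf Competing order routers across liquidity pools:\\ when does learning converge?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic Lagrangian algorithm of Laruelle, Lehalle and Pag\`es learns how to split orders across dark pools whose liquidity is exogenous. We ask what happens when $M$ traders all run its projected version, with common rebates and proportional steps, and the pools serve them one after the other in a random order. For i.i.d.\ data, with liquidity independent of the volumes and of the order of service, we prove that a liquidity distribution guarantees $a.s.$ convergence in every market if and only if it has a non-increasing density on $(0,\infty)$. For every other distribution there is a market with two identical pools, a unique Nash equilibrium, and many traders who differ only by arbitrarily small changes in their latency distributions, in which the procedure $a.s.$ fails to converge. For a given $M\ge2$, convergence persists when the density rises by a factor at most $R<R_M=1+(M+1)/\lfloor M^2/4\rfloor$. Any factor larger than $R_M$ allows several equilibria with $M$ traders and a positive density, and non-convergence with $M+1$ traders and suitable gains.
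\end{abstract}

\noindent{\em 2020 AMS classification:} 62L20, secondary: 91A26, 91B32, 91G15.

\section{Introduction}

A broker who sends an order to a dark pool joins a queue. The quantity available to this order is what remains after the earlier orders have been served. Those orders were themselves dispatched by routers, which react to their own fills. When adaptive routing becomes common practice, the data from which each router learns are therefore partly produced by the others.

The theory of order splitting has mostly been developed for a single trader. Laruelle, Lehalle and Pag\`es~\cite{LLP} introduced a stochastic Lagrangian algorithm which shifts volume toward the pools that fill an order completely. They proved its convergence, under some regularity conditions, when the volumes and available quantities are i.i.d.\ or, more generally, {\em averaging} at a given rate (see also~\cite{LP}). Ganchev, Kearns, Nevmyvaka and Vaughan~\cite{GKNV} treated i.i.d.\ liquidity by censored estimation. Agarwal, Bartlett and Dama~\cite{ABD} obtained regret bounds against arbitrary sequences; such bounds do not say whether the allocations settle down.

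We ask whether the averaging hypothesis of~\cite{LLP} is consistent with a general use of the algorithm. {\em If all the participants run it, and the underlying data are i.i.d., do the allocations converge, and does each participant still receive averaging inputs?}

The answer depends on the shape of the liquidity distribution $\mu$. Suppose that the liquidity is independent of the volumes and of the order of service, that the rebates are common and that the steps are proportional. If $\mu$ has a non-increasing density on $(0,\infty)$, an atom at $0$ being allowed, the projected algorithms converge $a.s.$ to a Nash equilibrium, whatever the number of traders and their latencies. {\em No other distribution has this property} (Corollary~\ref{cor}). For any other $\mu$ we build a market with two identical pools and a unique equilibrium in which convergence $a.s.$ fails. With steps of order $1/n$, the inputs of some trader even cease to be averaging. The traders in this market have the same volume, the same gain, and independent latencies whose densities are uniformly as close as we wish. By contrast, a uniformly random order of service gives convergence for every $\mu$.

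We also determine how much the density may rise when the number $M\ge2$ of traders is fixed. The critical factor is
\begin{equation}\label{RM}
R_M=\min_{k+l=M,\ k,l\ge1}\frac{(k+1)(l+1)}{kl}=1+\frac{M+1}{\lfloor M^2/4\rfloor},
\end{equation}
so that $R_2=4$, $R_3=3$, $R_4=9/4$ and $R_M\downarrow1$. Below it the procedure converges, and the equilibrium is unique if the densities are positive. Above it uniqueness may fail, and one more trader, with a small gain, may destroy convergence.

\medskip
Several earlier works are close in spirit. Monotonicity as a route to uniqueness and convergence in concave games goes back to Rosen~\cite{ROS}; see~\cite{MZ} for stochastic procedures. Our payoffs are random order values in the sense of Weber~\cite{WEB}. For a uniform order they are Shapley values, which give potential games~\cite{HMC,UI}, and Gopalakrishnan, Marden and Wierman~\cite{GMW} showed that weighted variants of this rule are the only ones to guarantee pure equilibria in unsplittable sharing games. Priorities in network routing were considered in~\cite{FOV}, and learning among traders who interact through prices in~\cite{HOS}.

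The closest results that we know concern atomic splittable congestion games. Harks~\cite{HAR} characterizes, by a curvature inequality depending on the number of players, the cost classes which guarantee monotonicity, uniqueness, and stability of regularized Frank--Wolfe dynamics. Ghosh~\cite{GHO} obtains sharp conditions and periodic orbits for best-response dynamics. In those games the cost of a resource is a function of its total load, and parallel links are rather stable: interior rest points are always locally stable in~\cite{HAR}, and the dynamics of~\cite{GHO} always converge on two links. In a queue each trader sees a different partial load. These criteria do not apply, and instability occurs with two identical pools. To our knowledge, the threshold~(\ref{RM}), the characterization of $\mu$ and the two constructions are new. The passage from monotonicity to convergence uses classical methods.

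\medskip
Section~\ref{S2} describes the market and the procedure, and Section~\ref{S3} establishes the monotonicity of the mean field. Convergence is proved in Section~\ref{S4} for i.i.d.\ data and in Section~\ref{S5} for averaging data. Section~\ref{S6} contains the converse and Section~\ref{S7} the optimality of $R_M$. A known theorem on traps is recalled in the Appendix.

\bigskip
\noindent{\sc Notations:} $\bullet$ Traders are denoted $a,b$ and pools $i\in\{1,\dots,N\}$.

\noindent$\bullet$ $\mathcal P_N$ is the unit simplex of $\R^N$, $\Pi$ is the Euclidean projection on $\mathcal P_N$, and $\K=(\mathcal P_N)^M$.

\noindent$\bullet$ $\ps{\cdot}{\cdot}$ and $|\cdot|$ are the Euclidean inner product and norm.

\noindent$\bullet$ A sequence $(y^n)$ is {\em averaging} if $\frac1n\sum_{k\le n}\delta_{y^k}$ converges weakly to a probability measure.

\section{A model for the execution of competing orders}\label{S2}

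\subsection{The static game}

One round of trading is described by $Y=(V,\sigma,D)$. Here $V_a\ge0$ is the volume of trader $a$, $D_i\ge0$ is the liquidity of pool $i$, and $\sigma_i$ is the total order $\prec_i$ in which pool $i$ serves the traders. A {\em market} consists of rebates $\rho_i>0$ and of the distribution $\nu$ of $Y$.

Under the profile $r=(r_{ai})\in\K$, trader $a$ sends $r_{ai}V_a$ to pool $i$. The queue up to and including this order, and the quantity left for it, are
\[
Q_{ai}(r)=\sum_{b\preceq_i a}r_{bi}V_b,\qquad D_{ai}(r)=\Big(D_i-\sum_{b\prec_i a}r_{bi}V_b\Big)^+ .
\]
Trader $a$ thus faces the problem of~\cite{LLP} with deliverable quantities $D_{ai}(r)$: to maximize over $r_a\in\mathcal P_N$ the concave function
\[
\Phi_a(r)=\sum_i\rho_i\,\E\min\big(r_{ai}V_a,D_{ai}(r)\big).
\]
All our markets are required to satisfy
\begin{equation}\label{cont}
0<\E V_a<\infty\quad\mbox{and}\quad \P\big(0<D_i=Q_{ai}(r)\big)=0\qquad\mbox{for all }a,\ i\mbox{ and }r\in\K .
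\end{equation}
By dominated convergence, the {\em mean field}
\[
F_{ai}(r):=\frac{\partial\Phi_a}{\partial r_{ai}}(r)=\rho_i\,\E\big(V_a\one_{\{Q_{ai}(r)<D_i\}}\big)
\]
is then continuous on $\K$. The set of Nash equilibria is
\[
\Eq=\{r^*\in\K:\ \ps{F(r^*)}{r-r^*}\le0\mbox{ for every }r\in\K\}.
\]
It is compact, and non-empty by Brouwer's Theorem.

\subsection{The learning dynamics}

Let $(Y^n)_{n\ge1}$ be the successive rounds. Starting from a deterministic $r^0\in\K$, the traders update their allocations by
\begin{equation}\label{algo}
r^n_a=\Pi\big(r^{n-1}_a+c_a\gamma_nH_a(r^{n-1},Y^n)\big),\qquad
H_{ai}(r,Y)=\rho_iV_a\one_{\{r_{ai}V_a\le D_{ai}(r),\ D_{ai}(r)>0\}} .
\end{equation}
The gains $c_a>0$ are individual constants, and the steps $\gamma_n>0$ always satisfy $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. Since
\begin{equation}\label{bracket}
\rho_iV_a\one_{\{Q_{ai}(r)<D_i\}}\le H_{ai}(r,Y)\le\rho_iV_a\one_{\{Q_{ai}(r)\le D_i,\ D_i>0\}},
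\end{equation}
we have $\E H(r,Y)=F(r)$.

Inside the simplex the projection just subtracts from $H_a$ the mean of its coordinates, and (\ref{algo}) is exactly the algorithm of~\cite{LLP}, fed with the inputs
\[
Y_a^n=\big(V^n_a,\ D^n_{a1}(r^{n-1}),\dots,D^n_{aN}(r^{n-1})\big).
\]
We use a projection, as suggested at the end of~\cite{LLP}, because a negative order has no meaning in a queue. A trader only needs to know which of his or her orders were completely filled. When $r_{ai}=0$, the indicator in~(\ref{algo}) is the answer to an infinitesimal probe, an idealization also present in the boundary terms of~\cite{LLP}.

We consider two kinds of data.

\medskip
\noindent$(IID)\ \equiv$ the sequence $(Y^n)$ is i.i.d.\ with distribution $\nu$, and $\E|V|^2<\infty$.

\smallskip
\noindent$(ERG)\ \equiv$ $\frac1n\sum_{k\le n}\delta_{Y^k}\to\nu$ weakly, and $\frac1n\sum_{k\le n}|V^k|\to\E|V|$.

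\medskip
\noindent The second one is a property of an individual sequence.

\section{Monotonicity of the mean field}\label{S3}

For $R\ge1$ we introduce the following assumption.

\medskip
\noindent$(\mathcal D_R)\ \equiv$ for every $i$, the conditional distribution of $D_i$ given $(V,\sigma)$ has on $(0,\infty)$ a finite density $f_i$ such that $f_i(v)\le Rf_i(u)$ whenever $0<u\le v$.

\medskip
\noindent Thus $(\mathcal D_1)$ means that the densities are non-increasing. Nothing is required of the distribution of $(V,\sigma)$. The convergence results will hold under

\medskip
\noindent$(\mathcal S)\ \equiv$ either $(a)$ $M\ge2$ and $(\mathcal D_R)$ holds for some $R<R_M$, or $(b)$ each $\sigma_i$ is uniformly distributed and independent of $(V,D_i)$.

\medskip
\noindent Case $(b)$ includes every market with one trader. Case $(a)$ rests on the next inequality.

\begin{Lem}\label{quad}
Let $M\ge2$ and $1\le R<R_M$. There is $\kappa>0$ with the following property. If $m\le M$ and $f_1,\dots,f_m\ge0$ satisfy $f_l\le Rf_k$ for $k\le l$, then for all real numbers $s_1,\dots,s_m$, with $s_0=0$,
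\[
\sum_{k=1}^mf_ks_k(s_k-s_{k-1})\ge\kappa\sum_{k=1}^mf_ks_k^2 .
\]
\end{Lem}

\noindent{\bf Remark.} When $R=1$ the sign of the left-hand side comes from a summation by parts: with $f_{m+1}=0$, it equals $\frac12\sum f_k(s_k-s_{k-1})^2+\frac12\sum(f_k-f_{k+1})s_k^2$.

\Proof {\sc Step 1.} We show that $q_\theta(s)=\sum_{k\le M}\theta_ks_k(s_k-s_{k-1})$ is positive definite for every $\theta\in[1,R]^M$. Its matrix is tridiagonal, with pivots
\[
p_1=\theta_1,\qquad p_k=\Psi_{\theta_k}(p_{k-1}),\qquad\mbox{where }\Psi_\theta(p)=\theta-\frac{\theta^2}{4p}.
\]
For $p>0$, $\Psi_\theta(p)$ is increasing in $p$, concave in $\theta$, and at most $p$. Set $\pi_1=1$ and $\pi_k=\min(\Psi_1,\Psi_R)(\pi_{k-1})$. As long as this sequence is positive, it is non-increasing and $p_k\ge\pi_k$. So it suffices to prove that $\pi_1,\dots,\pi_M>0$.

We have $\Psi_R(p)-\Psi_1(p)=(R-1)(1-\frac{R+1}{4p})$. Hence the recursion uses $\Psi_1$, which gives $\pi_j=\frac{j+1}{2j}$, until the first index $k$ such that $\pi_k<\frac{R+1}4$, and uses $\Psi_R$ from then on. If there is no such $k<M$ we are done. Otherwise let $l=M-k$. By~(\ref{RM}), $\pi_k=\frac{k+1}{2k}>\frac{Rl}{2(l+1)}$. Since $\Psi_R\big(\frac{Rj}{2(j+1)}\big)=\frac{R(j-1)}{2j}$ for $j\ge1$, an induction gives
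\[
\pi_{k+j}>\frac{R(l-j)}{2(l-j+1)}\ge0,\qquad 0\le j\le l .
\]
By compactness, there is $\kappa_0>0$ such that $q_\theta(s)\ge\kappa_0|s|^2$ for all $\theta\in[1,R]^M$. Taking $s_k=0$ for $k>j$ gives the same bound for the sum of the first $j$ terms.

\Step2 Let $g_k=\min_{j\le k}f_j$ and $g_{m+1}=0$. Then $f_k=\theta_kg_k$ with $\theta_k\in[1,R]$, and
\[
\sum_kf_ks_k(s_k-s_{k-1})=\sum_{j=1}^m(g_j-g_{j+1})\sum_{k\le j}\theta_ks_k(s_k-s_{k-1})\ge\kappa_0\sum_kg_ks_k^2 .
\]
So $\kappa=\kappa_0/R$ is suitable.\cqfd

\begin{Pro}\label{mono}
Assume $(\mathcal S)$. For all $r,r'\in\K$,
\begin{equation}\label{para}
\ps{F(r')-F(r)}{r'-r}\le0,\quad\mbox{with equality only if }F(r')=F(r).
\end{equation}
Consequently, for all $r\in\K$ and $r^*\in\Eq$,
\begin{equation}\label{lyap}
\ps{F(r)}{r-r^*}\le0,\quad\mbox{with equality only if }r\in\Eq .
\end{equation}
In case $(a)$, if $a.s.$ every $f_i$ is positive on $(0,\sum_aV_a]$, the equilibrium is unique.
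\end{Pro}

\noindent{\sc Comments.} Property~(\ref{para}) says that $-F$ is paramonotone~\cite{IUS}. In case $(b)$ it expresses the concavity of the potential of Hart and Mas-Colell~\cite{HMC}. In case $(a)$, $F$ need not be a gradient.

\Proof $(a)$ Fix $i$, condition on $(V,\sigma)$ and number the traders in their order of service. Let $Q_k(t)=Q_{ki}((1-t)r+tr')$ and $s_k=Q_k(1)-Q_k(0)$, so that $(r'_{ki}-r_{ki})V_k=s_k-s_{k-1}$. The indices for which $Q_k\equiv0$ form an initial segment and contribute nothing, so we discard them. For the others, $Q_k>0$ on $(0,1)$ and
\[
\P(Q_k(1)<D_i\,|\,V,\sigma)-\P(Q_k(0)<D_i\,|\,V,\sigma)=-\bar f_ks_k,\qquad \bar f_k=\int_0^1f_i(Q_k(t))\,dt<\infty .
\]
As $Q_k(t)$ is non-decreasing in $k$, we have $\bar f_l\le R\bar f_k$ for $k\le l$. By Lemma~\ref{quad}, pool $i$ contributes to~(\ref{para}) the amount
\[
-\rho_i\,\E\sum_k\bar f_ks_k(s_k-s_{k-1})\le-\kappa\rho_i\,\E\sum_k\bar f_ks_k^2 .
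\]
Equality in~(\ref{para}) forces $\bar f_ks_k=0$ $a.s.$ for all $k$ and $i$, whence $F(r')=F(r)$. Under the positivity assumption it forces $s_k=0$ $a.s.$, whence $r'=r$ because $\E V_a>0$. Two equilibria satisfy $\ps{F(r')-F(r)}{r'-r}\ge0$, so uniqueness follows.

\smallskip
\noindent$(b)$ For $a\in U$, the probability $p_U$ that $\{b:b\preceq_ia\}=U$ is positive and depends only on the size of $U$. With $q_{Ui}=\sum_{b\in U}r_{bi}V_b$, and $q'_{Ui}$ defined likewise from $r'$, the left-hand side of~(\ref{para}) is
\[
\sum_i\rho_i\sum_{U\ne\emptyset}p_U\,\E\Big[(q'_{Ui}-q_{Ui})\big(\one_{\{q'_{Ui}<D_i\}}-\one_{\{q_{Ui}<D_i\}}\big)\Big].
\]
Each integrand is non-positive, and vanishes only where the two indicators agree. This gives~(\ref{para}).

\smallskip
Finally $\ps{F(r)}{r-r^*}=\ps{F(r)-F(r^*)}{r-r^*}+\ps{F(r^*)}{r-r^*}$ is a sum of two non-positive terms. If both vanish, then $F(r)=F(r^*)$ and $\ps{F(r)}{r'-r}=\ps{F(r^*)}{r'-r^*}\le0$ for every $r'\in\K$. Thus $r\in\Eq$.\cqfd

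\section{The $(IID)$ setting: $a.s.$ convergence}\label{S4}

Set $L(r,r^*)=\sum_a|r_a-r_a^*|^2/(2c_a)$. Since $\Pi$ is $1$-Lipschitz, there is a constant $C$ such that, for every $r^*\in\K$,
\begin{equation}\label{step}
L(r^n,r^*)\le L(r^{n-1},r^*)+\gamma_n\ps{H(r^{n-1},Y^n)}{r^{n-1}-r^*}+C\gamma_n^2|V^n|^2 .
\end{equation}

\begin{Thm}\label{iid}
Assume $(\mathcal S)$ and $(IID)$. Then $r^n$ converges $a.s.$ to an $\Eq$-valued random variable, and $a.s.$ the inputs $(Y^n_a)_{n\ge1}$ of every trader are averaging.
\end{Thm}

\Proof Let $r^*\in\Eq$. Take conditional expectations in~(\ref{step}). By~(\ref{lyap}) and the Robbins--Siegmund Lemma~\cite{RS}, $a.s.$ $L(r^n,r^*)$ converges and $\sum_n\gamma_n|\ps{F(r^{n-1})}{r^{n-1}-r^*}|<\infty$. As $\sum\gamma_n=\infty$, some limit point $r^\infty$ of $(r^n)$ satisfies $\ps{F(r^\infty)}{r^\infty-r^*}=0$, hence lies in $\Eq$. Using a countable dense subset of $\Eq$, we see that $a.s.$ $L(r^n,r^*)$ converges for all $r^*\in\Eq$ simultaneously. The choice $r^*=r^\infty$ gives $r^n\to r^\infty$.

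Let $\nu_a(r)$ be the distribution of $(V_a,D_{a1}(r),\dots,D_{aN}(r))$. It is weakly continuous in $r$, and $\nu_a(r^{n-1})$ is the conditional distribution of $Y_a^n$ given the past. By the strong law for bounded martingale increments and separability, $a.s.$, for all continuous $\varphi$ with compact support,
\begin{equation}\label{lln}
\frac1n\sum_{k\le n}\Big(\varphi(Y_a^k)-\int\varphi\,d\nu_a(r^{k-1})\Big)\longrightarrow0 .
\end{equation}
So the empirical measures of $(Y_a^n)$ converge to $\nu_a(r^\infty)$.\cqfd

Note that~(\ref{lln}) does not require $(\mathcal S)$.

\section{The $(ERG)$ setting: pathwise convergence}\label{S5}

The next result is an instance of the $ODE$ method (see~\cite{KY}), with some care for the discontinuities of $H$. Its one-trader case will be needed in Section~\ref{S6}.

\begin{Thm}\label{erg}
Assume $(\mathcal S)$ and let $\gamma_n=1/n$. For every sequence $(Y^n)$ satisfying $(ERG)$, the distance from $r^n$ to $\Eq$ tends to $0$.
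\end{Thm}

\Proof {\sc Step 1.} Let $\ell(r)=\min_{r^*\in\Eq}L(r,r^*)$ and choose $n_j\to\infty$ such that $\ell(r^{n_j})\to\ell^*:=\limsup_n\ell(r^n)$. By $(ERG)$, $\frac1n\sum_{k\le tn}|V^k|\to t\,\E|V|$ uniformly in $t\in[0,1]$. Since $|r^k-r^{k-1}|=O(|V^k|/k)$, the paths $t\mapsto r^{\lfloor tn_j\rfloor}$ are asymptotically equicontinuous on $[\frac12,1]$. After an extraction they converge uniformly to a continuous path $\xi$, with $\ell(\xi(1))=\ell^*$ and $\ell(\xi(\frac12))\le\ell^*$. Choose $r^*\in\Eq$ with $L(\xi(\frac12),r^*)\le\ell^*$.

\Step2 By~(\ref{bracket}), $\ps{H(r,Y)}{r-r^*}$ is at most
\[
\Lambda(r,Y)=\sum_{a,i}\rho_iV_a\Big[(r_{ai}-r^*_{ai})^+\one_{\{Q_{ai}(r)\le D_i\}}-(r_{ai}-r^*_{ai})^-\one_{\{Q_{ai}(r)<D_i\}}\Big].
\]
This function is upper semi-continuous in $(r,Y)$ and bounded by $C'|V|$ for a constant $C'$. Moreover $\E\Lambda(r,Y)=\ps{F(r)}{r-r^*}$ by~(\ref{cont}), because $V_a(r_{ai}-r^*_{ai})^+>0$ implies $Q_{ai}(r)>0$.

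The measures $\frac1{n_j}\sum_{n_j/2<k\le n_j}\delta_{(k/n_j,\,r^{k-1},\,Y^k)}$ converge weakly to the image of $\one_{[1/2,1]}dt\otimes\nu$ under $(t,y)\mapsto(t,\xi(t),y)$. Apply the Portmanteau Theorem to the non-negative lower semi-continuous function $2C'|V|-\Lambda(r,Y)/t$, and use the convergence of the means of $|V^k|$. This gives
\[
\limsup_j\sum_{n_j/2<k\le n_j}\frac1k\Lambda(r^{k-1},Y^k)\le\int_{1/2}^1\ps{F(\xi(t))}{\xi(t)-r^*}\frac{dt}t .
\]
Also $\sum_{n/2<k\le n}|V^k|^2/k^2\to0$, since $\max_{k\le n}|V^k|=o(n)$. Summing~(\ref{step}) therefore yields
\[
\ell^*\le L(\xi(1),r^*)\le\ell^*+\int_{1/2}^1\ps{F(\xi(t))}{\xi(t)-r^*}\frac{dt}t .
\]
The integrand is continuous and non-positive, so it vanishes. By~(\ref{lyap}), $\xi(1)\in\Eq$ and $\ell^*=0$.\cqfd

\section{Other liquidity distributions: non-convergence}\label{S6}

\subsection{Markets with two identical pools}

Let $\mu$ be a distribution on $\R_+$ and $G(u)=\mu((u,\infty))$. A {\em twin market} with liquidity $\mu$ is a market in which
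\begin{itemize}
\item $N=2$, $\rho_1=\rho_2=1$, and $V=2w$ is bounded;
\item $D_1$, $D_2$ and $(w,\sigma)$ are independent, and $D_1,D_2$ have distribution $\mu$;
\item given $w$, the orders $\sigma_1,\sigma_2$ are i.i.d.
\end{itemize}
We describe a profile by $x_a=r_{a1}-r_{a2}\in[-1,1]$, so that $x=0$ is the even split. With $Z_a=H_{a1}-H_{a2}$, the procedure adds $c_a\gamma_nZ_a(x^{n-1},Y^n)$ to $x_a^{n-1}$ and truncates the result to $[-1,1]$. Writing $\prec$ for $\prec_1$, the mean of $Z_a(x,Y)$ is
\begin{equation}\label{h}
h_a(x)=2\,\E\Big[w_a\big(G(T_a+S_a)-G(T_a-S_a)\big)\Big],\qquad T_a=\sum_{b\preceq a}w_b,\quad S_a=\sum_{b\preceq a}w_bx_b .
\end{equation}
The field $h$ is odd, and non-increasing in each variable. A point $x$ is an equilibrium if and only if, for every $a$,
\begin{equation}\label{eq}
h_a(x)>0\ \Rightarrow\ x_a=1\qquad\mbox{and}\qquad h_a(x)<0\ \Rightarrow\ x_a=-1 .
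\end{equation}
We use~(\ref{eq}) to define the equilibria of any field on a cube.

Two traders $a\ne b$ are {\em interchangeable} if exchanging them preserves the distribution of $(w,\sigma_1)$, and if $w_a=w_b$ whenever both are positive.

\begin{Lem}\label{sym}
Let $a,b$ be interchangeable. Assume that, whatever the other coordinates,
\begin{equation}\label{strict}
x_a\longmapsto\E\Big[w_a\one_{\{a\prec b\}}\big(G(T_a+S_a)-G(T_a-S_a)\big)\Big]\quad\mbox{is strictly decreasing.}
\end{equation}
Then $x_a=x_b$ at every equilibrium.
\end{Lem}

\Proof By symmetry it suffices to exclude $x_a>x_b$. In that case~(\ref{eq}) gives $h_a(x)\ge0\ge h_b(x)$. Let $x'$ be $x$ with these two coordinates exchanged, so that $h_b(x)=h_a(x')$. On $\{w_a>0\}$,
\[
S_a(x)-S_a(x')=(x_a-x_b)(w_a-w_b\one_{\{b\prec a\}})\ge0 .
\]
On $\{a\prec b\}$, $S_a$ does not depend on $x_b$. So~(\ref{strict}) gives $h_a(x)<h_a(x')$, a contradiction.\cqfd

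\begin{Lem}\label{trap}
Consider a twin market under $(IID)$ and let $\mathsf C={\rm diag}(c_a)$. Assume that $0$ is the only equilibrium, that $h$ is $C^2$ near $0$, and that $\mathsf C\,Dh(0)$ has at least $d\ge1$ eigenvalues with positive real part, counted with multiplicity. Assume also that the support of $Z(0,Y)$ spans a subspace of codimension less than $d$. Then $a.s.$ $(x^n)$ does not converge.
\end{Lem}

\Proof The variables $\zeta^n=\mathsf C\,(Z(x^{n-1},Y^n)-h(x^{n-1}))$ are bounded martingale increments, so $\sum\gamma_n\zeta^n$ converges $a.s.$ Suppose that this series converges and that $x^n\to x$, with $h_a(x)>0$ and $x_a<1$. For large $n$ the truncation can only increase $x^n_a$, so
\[
x_a^n\ge x_a^{n-1}+\gamma_n\big(c_ah_a(x)/2+\zeta^n_a\big),
\]
and $x_a^n\to+\infty$, which is absurd. The case $h_a(x)<0$ is symmetric. Hence $a.s.$ a limit must be an equilibrium, that is, $0$.

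On $\Gamma=\{x^n\to0\}$ the truncation acts finitely often. Let $\pi^+$ be the spectral projection of $\mathsf C\,Dh(0)$ for the eigenvalues with positive real part. By~(\ref{cont}), $Z(\cdot,Y)$ is $a.s.$ continuous at $0$. So, on $\Gamma$, the conditional second moment of $\pi^+\zeta^n$ tends to $\E|\pi^+\mathsf CZ(0,Y)|^2$. This limit is positive, because the kernel of $\pi^+\mathsf C$ has codimension at least $d$. Theorem~A.1 gives $\P(\Gamma)=0$.\cqfd

\subsection{Almost identical traders}

\begin{Thm}\label{conv}
Let $\mu$ be a distribution on $\R_+$ whose restriction to $(0,\infty)$ does not have a non-increasing density, and let $\e_0>0$. There exist an integer $M$ and a twin market with liquidity $\mu$ and $M$ traders such that:

\smallskip
\noindent$(a)$ All traders have the same volume. The pools serve them by increasing latency. The $2M$ latencies are independent, are independent of $(V,D)$, and have smooth densities on $[0,1]$ with values in $[1-\e_0,1+\e_0]$.

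\smallskip
\noindent$(b)$ The even split is the only Nash equilibrium.

\smallskip
\noindent$(c)$ Under $(IID)$, if the gains $c_a$ are equal, then for every $r^0$ the sequence $(r^n)$ $a.s.$ does not converge.

\smallskip
\noindent$(d)$ If moreover $\gamma_n=1/n$, then $a.s.$ the inputs of at least one trader are not averaging.
\end{Thm}

\noindent{\sc Interpretation.} We use three classes of traders whose small advantages in the queue follow a cyclic pattern. As in Shapley's classical example of non-convergent learning~\cite{SHA}, this makes the allocations rotate. The rotation excludes all equilibria but one. We place the advantages in a part of the queue where the density of the liquidity increases, and this makes the rotation spiral outward.

\Proof {\sc Step 1} (the volume). The assumption means that $G$ is not convex on $(0,\infty)$. For a random variable $W$ with a $C^\infty$ density $\phi$ of compact support in $(0,\infty)$, set
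\[
g(u)=\E\big(W\,G(uW)\big),\qquad u\ge0 .
\]
This function is continuous and non-increasing. For $u>0$, $g(u)=u^{-2}\int v\,G(v)\phi(v/u)\,dv$. So $g$ is $C^\infty$ on $(0,\infty)$, and $f=-g'\ge0$ satisfies
\begin{equation}\label{uf}
\sup_{u>0}uf(u)\le\int|(v^2\phi(v))'|\,dv<\infty .
\end{equation}
If $\phi$ is supported in $[1,1+1/j]$ and $j\to\infty$, then $g\to G$ pointwise by right continuity. Hence we can choose $W$ so that $g$ is not convex, and then $f'(u_0)>0$ for some $u_0>0$. Replacing $W$ by $2u_0W$, we may take $u_0=\frac12$. We fix a compact interval $I\subset(0,1)$ of positive length on which $f>0$ and $f'>0$.

Let $w_a=W/M$ for every $a$, with $W$ independent of $\sigma$. Condition~(\ref{cont}) holds because $W$ has a density. With $\Delta(t,s)=g(t+s)-g(t-s)$, formula~(\ref{h}) becomes
\begin{equation}\label{h2}
h_a(x)=\frac2M\,\E\,\Delta(t_a,s_a),\qquad t_a=\frac1M\#\{b:b\preceq a\},\quad s_a=\frac1M\sum_{b\preceq a}x_b .
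\end{equation}
In particular $h$ is $C^\infty$ near $0$.

\smallskip
\noindent{\sc Step 2} (the latencies). Let $\eta\ge0$ be a non-zero function supported in the interior of $I$, obtained by convolving a smooth bump function with $\one_{[0,\delta]}$ for some $\delta>0$. Let $\chi=\eta/f$, extended by $0$ outside $I$. For a positive integer multiple $\lambda$ of $2\pi/\delta$, define a plane curve and a $2\times2$ matrix by
\[
z(t)=\chi(t)\begin{pmatrix}\cos\lambda t\\ \sin\lambda t\end{pmatrix},\qquad P=-\int_0^1f(t)\,z'(t)z(t)^{\top}dt .
\]
The Fourier transform of $\eta$ vanishes at $\lambda$. This and an integration by parts give
\begin{equation}\label{z}
\int_0^1f(t)z(t)\,dt=0,\qquad {\rm tr}\,P=\frac12\int_0^1f'(t)\chi(t)^2dt>0 .
\end{equation}
By the Riemann--Lebesgue Lemma, as $\lambda\to\infty$, $P/\lambda$ tends to $-\frac12\int f\chi^2$ times the rotation of angle $\pi/2$. We fix $\lambda$ so large that
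\begin{equation}\label{P}
\det P>0\qquad\mbox{and}\qquad\ps{Py}{y}\le\tfrac14|Py|\,|y|\quad\mbox{for all }y\in\R^2 .
\end{equation}
Both eigenvalues of $P$ then have a positive real part.

Let $e_1,e_2,e_3$ be unit vectors of $\R^2$ with sum $0$. We take $M=3m$ traders, in three classes of size $m$. In each pool, the latency of a trader of class $k$ has the distribution function
\[
\Theta_k(t)=t+\e\ps{e_k}{z(t)},\qquad t\in[0,1].
\]
For small $\e>0$ the densities $\Theta'_k$ are positive and $(a)$ holds. We now choose $\e$, and then $m$.

\smallskip
\noindent{\sc Step 3} (the limiting field). For $\xi\in[-1,1]^3$ put $\bar\xi=\frac13\sum\xi_k$ and $y=\frac13\sum\xi_ke_k$, so that $\xi_k=\bar\xi+2\ps{e_k}y$. Let
\[
s(t)=\frac13\sum_k\xi_k\Theta_k(t)=\bar\xi\,t+\e\ps y{z(t)}\in[-t,t],
\]
and define
\[
K_k(\xi)=\int_0^1\Delta(t,s(t))\,\Theta_k'(t)\,dt=A+\e\ps{e_k}B,
\]
where $A=\int_0^1\Delta(t,s(t))\,dt$ and $B=\int_0^1\Delta(t,s(t))z'(t)\,dt$. In the coordinates $(\bar\xi,y)$, the field $K$ reads $(A,\e B/2)$. By~(\ref{uf}) it is $C^1$ on $[-\frac12,\frac12]^3$, and by~(\ref{z}) its differential at $0$ is
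\[
\begin{pmatrix}-2\int_0^1tf(t)\,dt&0\\ \ast&\e^2P\end{pmatrix}.
\]
So $DK(0)$ is invertible and has two eigenvalues with positive real part.

We claim that, for small $\e$, $0$ is the only equilibrium of $K$. Otherwise there are equilibria $\xi\ne0$ along a sequence $\e\to0$. The three numbers $K_k(\xi)$ cannot all be positive, since then $\xi=(1,1,1)$ and $\Delta(t,s(t))\le0$. Likewise they cannot all be negative. Hence
\begin{equation}\label{AB}
|A|\le\e|B| .
\end{equation}
Let $A_0(u)=\int_0^1\Delta(t,ut)\,dt$. Since $f\ge0$ everywhere and $f>0$ on $I$, there is $c>0$ such that $|A_0(u)|\ge c|u|$ on $[-1,1]$. Now $B$ is bounded, and $A-A_0(\bar\xi)\to0$ by uniform continuity of $g$. So~(\ref{AB}) shows that $\omega:=|\bar\xi|+\e|y|$ tends to $0$.

For $t\in I$ and small $s$ we have $\Delta(t,s)=-2f(t)s+O(|s|^3)$, while $s(t)=\bar\xi t$ outside $I$. Using~(\ref{z}) again,
\[
A=A_0(\bar\xi)+O(\omega^3),\qquad B=2\e Py+O(|\bar\xi|+\omega^3).
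\]
By~(\ref{AB}), $|\bar\xi|=O(\e\omega+\omega^3)=o(\omega)$. It follows that eventually $y\ne0$, and that
\begin{equation}\label{B}
B=2\e\big(Py+o(|y|)\big).
\end{equation}
On the other hand, by~(\ref{eq}), $\xi_k<\xi_l$ implies $K_k(\xi)\le0\le K_l(\xi)$. So one ordering $(j,k,l)$ of the classes sorts both $\xi$ and $K(\xi)$. This means that $y$ and $B$ both belong to the sector
\[
\{v\in\R^2:\ \ps{e_j}v\le\ps{e_k}v\le\ps{e_l}v\},
\]
whose angle is $\pi/3$. Thus $\ps By\ge\frac12|B||y|$. Since $P$ is invertible, this contradicts~(\ref{P}) and~(\ref{B}). The claim is proved, and we fix $\e$ accordingly.

\smallskip
\noindent{\sc Step 4} (the finite market). We first check~(\ref{strict}) for all $a\ne b$ when $m$ is large. By oddness we may assume that the coordinates other than $x_a,x_b$ have a non-negative sum. Add these other traders one at a time to a set $U$. The load $u_U=\frac1M\sum_{b'\in U}(1+x_{b'})$ goes from $0$ to at least $1-2/M$, by increments at most $2/M$. So, for $m$ larger than a bound depending only on $I$, some $U$ satisfies $[u_U,u_U+2/M]\subset I$. With positive probability the predecessors of $a$ are exactly the members of $U$. On this event $g(t_a+s_a)=g(u_U+(1+x_a)/M)$ is strictly decreasing in $x_a$, which proves~(\ref{strict}).

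By Lemma~\ref{sym}, every equilibrium is constant on the classes. If $x$ equals $\xi_k$ on class $k$, then $h(x)$ is also constant on the classes; call its values $\frac2MK^m_k(\xi)$. Let $a$ be in class $k$, and let $n_l$ be the number of traders $b\preceq a$ in class $l$. Then $t_a=\sum_ln_l/M$ and $s_a=\sum_l\xi_ln_l/M$. Given that the latency of $a$ is $t$, $n_l/M\to\Theta_l(t)/3$ in probability as $m\to\infty$. By~(\ref{h2}), $K^m\to K$ uniformly on $[-1,1]^3$. On $[-\frac12,\frac12]^3$ we have
\[
\frac{\partial K^m_k}{\partial\xi_l}=-\E\Big[\frac{n_l}M\big(f(t_a+s_a)+f(t_a-s_a)\big)\Big].
\]
The integrand is bounded by~(\ref{uf}), because $n_l/M\le t_a\le2(t_a\pm s_a)$. For each $t>0$ it converges in probability, uniformly in $\xi$. Hence $DK^m\to DK$ uniformly on this smaller cube.

As $DK(0)$ is invertible and $K^m(0)=0$, there is a fixed neighbourhood of $0$ in which, for large $m$, $K^m$ has no other zero. By uniform convergence, a limit of equilibria of $K^m$ satisfies~(\ref{eq}) for $K$, hence is $0$. So for large $m$ the only equilibrium of $K^m$ is $0$, which proves $(b)$. Moreover $DK^m(0)$, and therefore $Dh(0)$, has at least two eigenvalues with positive real part.

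\smallskip
\noindent{\sc Step 5} (the noise). We have $Z(0,Y)=\frac{2W}M(\one_{U_1}-\one_{U_2})$, where $U_i$ is the set of traders whose rank in pool $i$ is at most $MD_i/W$. For large $m$ there is $j$ with $[\frac jM,\frac{j+1}M]\subset I$. Then $g(\frac jM)>g(\frac{j+1}M)$, so $\#U_1=j$ with positive probability. The two sizes are i.i.d.\ given $W$, so $\#U_1=\#U_2=j$ with positive probability. This event is independent of $(\sigma_1,\sigma_2)$, which has full support. Hence the support of $Z(0,Y)$ contains a non-zero multiple of $\one_{\{a\}}-\one_{\{b\}}$ for all $a\ne b$, and its span has codimension at most $1$. Lemma~\ref{trap} with $d=2$ gives $(c)$.

\smallskip
\noindent{\sc Step 6} (the inputs). Fix an outcome for which~(\ref{lln}) holds for all traders, and suppose that the inputs of $a$ are averaging, with limit $\bar\nu$. Let $\varpi$ be a weak limit point of the empirical measures of $(x^n)$. By~(\ref{lln}), $\bar\nu=\int\nu_a(x)\,\varpi(dx)$. So $\bar\nu$ defines a one-trader market satisfying~(\ref{cont}). Its mean field, in the coordinate $u\in[-1,1]$, is $\int h_a(u,(x_b)_{b\ne a})\,\varpi(dx)$. By~(\ref{strict}) this function is strictly decreasing, so this market has a single equilibrium.

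The sequence $(r_a^n)$ is the one-trader procedure fed with $(Y_a^n)$, which satisfies $(ERG)$ since the volumes are bounded. By Theorem~\ref{erg}, $r^n_a$ converges. If all the traders had averaging inputs, $(r^n)$ would therefore converge. By $(c)$ this has probability $0$.\cqfd

Call {\em $\mu$-market} a market, with any $M$ and $N$, in which $\E|V|^2<\infty$, each $D_i$ has distribution $\mu$, and $D$ is independent of $(V,\sigma)$. Theorems~\ref{iid} and~\ref{conv} answer our question.

\begin{Cor}\label{cor}
Let $\mu$ be a distribution on $\R_+$. For the procedure~(\ref{algo}) under $(IID)$, the following are equivalent.

\smallskip
\noindent$(i)$ The restriction of $\mu$ to $(0,\infty)$ has a non-increasing density.

\noindent$(ii)$ In every $\mu$-market, for all gains, steps and initial values, $(r^n)$ converges $a.s.$

\noindent$(iii)$ In every $\mu$-market, for $\gamma_n=1/n$ and all gains and initial values, $a.s.$ the inputs of all traders are averaging.
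\end{Cor}

\section{Optimality of the threshold $R_M$}\label{S7}

\begin{Thm}\label{sharp}
Let $M\ge2$ and $R>R_M$. There exist twin markets satisfying $(\mathcal D_R)$, with a density which is positive on $(0,\sum_aV_a]$, of each of the following two kinds.

\smallskip
\noindent$(a)$ There are $M$ traders and at least three equilibria.

\smallskip
\noindent$(b)$ There are $M+1$ traders and a unique equilibrium. For suitable gains, under $(IID)$ and for every $r^0$, $(r^n)$ $a.s.$ does not converge.
\end{Thm}

\noindent{\sc Interpretation.} In $(a)$, two groups of traders may separate, each favouring one pool. In $(b)$, a slow additional trader avoids the first group and pushes away the second, so that no separation can last.

\Proof {\sc Step 1} (the markets). Decreasing $R$ if necessary, write $R=R_M+10\e$ with $0<\e\le1/M$. Choose $k+l=M$ attaining the minimum in~(\ref{RM}), and set $\alpha=\frac{k+1}k$, $\beta=\frac{l+1}l$, so that $\alpha\beta=R_M$. Define $\theta:\R\to\{1,R\}$ by $\theta(u)=1$ if $u\le1+\frac1{2M}$ and $\theta(u)=R$ otherwise. Let $\mu$ have a density proportional to $\theta$ on $(0,4]$, and zero elsewhere. Then $(\mathcal D_R)$ holds.

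Group 1 has $k$ traders, group 2 has $l$ traders, and there is an additional trader $0$. In each round one of four scenarios is drawn, with probabilities proportional to the weights below.
\begin{center}
\begin{tabular}{|c|l|l|}
\hline
weight&served first&served next\\
\hline
$\beta$&group 1, with $w_a=1/k$&group 2, with $w_a=1/(l+1)$\\
$\alpha$&group 2, with $w_a=1/l$&group 1, with $w_a=1/(k+1)$\\
$16\delta$&one member of group 1, with $w_a=1/4$&trader $0$, with $w_0=1/4$\\
$16\delta$&trader $0$, with $w_0=1/4$&one member of group 2, with $w_a=1/4$\\
\hline
\end{tabular}
\end{center}
Within a group, each pool independently uses a uniform order. In the last two scenarios the member is chosen uniformly. Traders who are not listed have volume $0$ and come last. The total volume is less than $4$. For $(a)$ we take $\delta=0$ and remove trader $0$. For $(b)$ we take $\delta=4\e$.

The members of a group are interchangeable, and~(\ref{strict}) holds because the density is positive. So every equilibrium takes a single value $\xi_j$ on group $j$; we write $\xi_0=x_0$. Let
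\[
J(t,s)=\frac12\int_{t-s}^{t+s}\theta(u)\,du .
\]
This function is odd in $s$, with slopes in $[1,R]$. For $|s|\le\frac1{2M}$ it equals $s$ if $t\le1$, and $Rs$ if $t\ge1+\frac1M$. By~(\ref{h}), up to a common positive factor, the sums of the $h_a$ over the two groups, and $h_0$, are
\begin{align*}
K_1&=-\frac1k\sum_{j=1}^k\Big[\beta J\Big(\frac jk,\frac{j\xi_1}k\Big)+J\Big(1+\frac j{k+1},\ \xi_2+\frac{j\xi_1}{k+1}\Big)\Big]-\delta\xi_1,\\
K_2&=-\frac1l\sum_{j=1}^l\Big[\alpha J\Big(\frac jl,\frac{j\xi_2}l\Big)+J\Big(1+\frac j{l+1},\ \xi_1+\frac{j\xi_2}{l+1}\Big)\Big]-\delta(\xi_2+\xi_0),\\
K_0&=-\delta(\xi_1+2\xi_0).
\end{align*}
The equilibria of the market are those of $K$ on the cube. We use the same formulas outside the cube. Near $0$, with $\bar R=\frac{R_M+R}2+\delta$,
\begin{equation}\label{lin}
K_1=-\bar R\,\xi_1-R\,\xi_2,\qquad K_2=-R\,\xi_1-\bar R\,\xi_2-\delta\xi_0 .
\end{equation}

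\noindent{\sc Step 2} (proof of $(a)$). Here $\bar R<R$, so $K_1(u,-u)>0>K_2(u,-u)$ for a small $u>0$. Consider the box $[u,1]\times[-1,-u]$. By Brouwer's Theorem it contains a point $\xi$ equal to the projection of $\xi+K(\xi)$ on the box. By monotonicity, $K_1>0$ on the side $\xi_1=u$ and $K_2<0$ on the side $\xi_2=-u$. So $\xi$ lies on neither of these sides, and it satisfies~(\ref{eq}). Thus $\xi$, $-\xi$ and $0$ are three equilibria.

\smallskip
\noindent{\sc Step 3} (uniqueness in $(b)$). Now $\bar R=R-\e$. At an equilibrium, condition~(\ref{eq}) for trader $0$ gives $\xi_0=-\xi_1/2$, and we substitute this value in $K_2$. Both $K_1$ and $K_2$ remain non-increasing in $\xi_1$ and in $\xi_2$: the only slope affected is that of $K_2$ in $\xi_1$, which is at most $-1+2\e\le0$. Choose $q$ with
\[
\frac{R-2\e}{R-\e}<q<\frac{R-\e}R .
\]
Then $\frac k{k+1}\le1-\e<q<1$. Consider the point $(u,-qu)$, for any $u>0$. In $K_1$, the second argument $s$ of the first $J$ is positive, so $J\ge s$; that of the second $J$ is negative, so $J\ge Rs$. In $K_2$ both signs, and both inequalities, are reversed. The linear expressions~(\ref{lin}) therefore bound $K_1$ from above and $K_2$ from below:
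\[
K_1(u,-qu)\le u\big(Rq-(R-\e)\big)<0,\qquad K_2(u,-qu)\ge u\big((R-\e)q-(R-2\e)\big)>0 .
\]
Let $(\xi_1,\xi_2)\ne0$ come from an equilibrium. By oddness we may assume that $u=\max(\xi_1,-\xi_2/q)$ is positive. If $\xi_1=u$, then $\xi_2\ge-qu$, so $K_1<0$ and~(\ref{eq}) gives $\xi_1=-1$. If $\xi_2=-qu$, then $\xi_1\le u$, so $K_2>0$ and~(\ref{eq}) gives $\xi_2=1$. Both conclusions are absurd, so $0$ is the only equilibrium.

\smallskip
\noindent{\sc Step 4} (instability). The field $h$ is linear near $0$. Take $c_a=1$ in both groups. If $c_0=0$, the matrix $\mathsf C\,Dh(0)$ preserves the plane of vectors which are constant on the groups and vanish at trader $0$. It acts there as a positive multiple of
\[
-\begin{pmatrix}1/k&0\\0&1/l\end{pmatrix}\begin{pmatrix}R-\e&R\\R&R-\e\end{pmatrix}.
\]
The determinant is negative, so there is a positive eigenvalue. By continuity, $\mathsf C\,Dh(0)$ has an eigenvalue with positive real part for every small $c_0>0$.

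Finally, each trader $a$ is active and served first in pool 1 with positive probability. At $x=0$, with positive probability, pool 1 then completely fills this order only, and pool 2 completely fills none. So the support of $Z(0,Y)$ spans $\R^{M+1}$, and Lemma~\ref{trap} applies with $d=1$.\cqfd

\section{Closing remarks}

\subsection{Which liquidity, which priority rule?}

The best parametric fit to dark pool data reported in~\cite{GKNV} is an atom at $0$ together with a power law $u^{-\beta}$. Its continuous analogue satisfies condition $(i)$ of Corollary~\ref{cor} when the density is non-increasing from $0$ on, as for a multiple of $(1+u)^{-\beta}$, $\beta\ge0$, on an interval $(0,u_{\max}]$. Exponential distributions and their mixtures also satisfy it. The log-normal distributions used in the simulations of~\cite{LLP} do not. Neither does any non-trivial distribution with a minimum block size.

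A venue can remove the difficulty without knowing $\mu$, by serving each batch of orders in a uniformly random order: this is case $(b)$ of $(\mathcal S)$. Theorem~\ref{conv} shows that equalizing the latency densities up to a fixed tolerance is no substitute when the number of traders is unrestricted.

\subsection{What remains open}

With $M\ge3$ traders, Theorems~\ref{iid} and~\ref{sharp} place the critical factor for convergence in $[R_M,R_{M-1}]$. We have not determined its exact value. Nor have we described the limit sets of the non-convergent trajectories. Rebates that depend on the trader, and competition between the reinforcement procedures also studied in~\cite{LLP}, are not covered by our proofs.

\appendix
\section{Avoidance of traps}

The following statement is the case of bounded noise and a $C^2$ field in Theorem~2.2.4 of Raimond and Tarr\`es~\cite{RT}, which extends a theorem of Pemantle~\cite{PEM}.

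\medskip
\noindent{\bf Theorem A.1} {\it Let $(x^n)$, $(\zeta^n)$ and $(\varrho^n)$ be $\R^p$-valued sequences adapted to a filtration $(\mathcal F_n)$, such that
\[
x^n=x^{n-1}+\gamma_n\big(\psi(x^{n-1})+\zeta^n+\varrho^n\big),
\]
where the $\gamma_n>0$ are deterministic, $\sum\gamma_n^2<\infty$, and the $\zeta^n$ are uniformly bounded martingale increments. Assume that $\psi(0)=0$, that $\psi$ is $C^2$ near $0$, and that $D\psi(0)$ has an eigenvalue with positive real part. Let $\pi^+$ be the spectral projection associated with all such eigenvalues. If, $a.s.$ on an event $\Gamma$,
\[
\sum_n|\varrho^n|^2<\infty\qquad\mbox{and}\qquad\liminf_n\E\big(|\pi^+\zeta^n|^2\,\big|\,\mathcal F_{n-1}\big)>0,
\]
then $\P(\Gamma\cap\{x^n\to0\})=0$.}

\medskip
In Lemma~\ref{trap}, $\psi=\mathsf Ch$ and $\gamma_n\varrho^n$ is the correction due to the truncation.

\end{document}
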